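# Clustered low rank approximation of graphs without a clusterability assumption

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $A$ be a symmetric nonnegative matrix of norm one, and fix $\varepsilon,\delta\in(0,1/2]$. Assume only that the rank-$r$ truncated SVD of $A$ has spectral error at most $\varepsilon^{C\delta^{-1}\log(1/\delta)}$, where $C$ is an absolute constant. We prove that clustering then reduces the $r$ numbers per vertex stored by the SVD to about $r^\delta$, in two ways. (1) $A$ is within $\varepsilon$, in the spectral norm, of an average of $O(\log r)$ block diagonal matrices of bounded norm, each of rank $O(r)$ and with blocks of rank $O(r^\delta)$. (2) A single clustering with $r^{O(1)}$ clusters and $O(r^\delta)$ basis vectors per cluster gives error $2\varepsilon$. Both approximations are computable in polynomial time. The implied constants are large, but depend only on $\varepsilon$ and $\delta$. For small $\varepsilon$ and $\delta$, the exponent $\delta^{-1}\log(1/\delta)$ is optimal up to a constant factor in (1), and up to a factor $O(\log(1/\delta))$ in (2). Both statements are false for signed matrices.

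**Keywords:** Low rank matrix approximation; graph clustering; nonnegative matrices; threshold rank; memory bounds.

## 1 Introduction

A rank-$r$ approximation of a graph on $m$ vertices occupies about $mr$ numbers, and for large graphs this cost limits the usable rank. Savas and Dhillon [15] proposed to cluster the vertices and give each cluster its own small basis. A vertex then pays only for the basis of its cluster. In their experiments this was far more accurate than a truncated singular value decomposition (SVD) using the same memory.

Their analysis takes the clustering as given, and is informative when little weight lies between clusters. They also ask how the clustering should be chosen when the goal is approximation. Behind this lies a basic question. Does the saving in memory depend on community structure, or is it available for every graph that has a good low rank approximation?

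We show that, at fixed accuracy, it is available for every such graph. Let $A$ be symmetric and nonnegative with $\|A\|_2=1$, for example a scaled or normalized adjacency matrix. Fix $\varepsilon,\delta\in(0,1/2]$ and suppose that
$$\sigma_{r+1}(A)\le\varepsilon^{C\delta^{-1}\log(1/\delta)} .$$
The right hand side depends on neither $m$ nor $r$. We make three contributions.

First, $A$ can be approximated with spectral error $\varepsilon$ by averaging $O(\log r)$ block diagonal matrices whose blocks have rank $O(r^\delta)$ (Theorem 3.5). The result has rank $O(r\log r)$ and occupies $O(mr^\delta\log r)$ numbers in total. An unstructured factorization of the same accuracy needs one column for each singular value above $\varepsilon$, and there may be $r$ of these.

Second, error $2\varepsilon$ is attained in exactly the format of [15], with one clustering into $r^{O(1)}$ clusters and $O(r^\delta)$ basis vectors per cluster (Theorem 3.6). The size of the core matrix is bounded independently of $m$.

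Third, we prove lower bounds (Theorems 4.1 and 4.3). For small $\varepsilon$ and $\delta$, and terms of bounded norm, the hypothesis of the first result is optimal up to the value of $C$. Without nonnegativity the saving disappears. With bounded rank per cluster, $\exp(r^{\Omega(1)})$ clusters may be needed. The polynomial bounds therefore rely on using clusters and cluster-wise bases together.

The constants depend on $\varepsilon$ and $\delta$ and are far too large for practical use. The results describe what the format can achieve as $r$ grows.

Section 2 collects definitions and known inequalities. Section 3 contains the construction, its analysis and a discussion of related work. Section 4 presents the lower bounds, and Section 5 concludes.

## 2 Preliminaries: clustered matrices and matrix inequalities

**2.1 Clustered matrices.** The vertex set is $\mathcal V=\{1,\dots,m\}$. We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_F$, $\|\cdot\|_*$, $\|\cdot\|_{S_p}$ for the Frobenius, nuclear and Schatten norms. Also $\langle X,Y\rangle=\operatorname{tr}X^{\mathsf T}Y$, and $A_s$ is the rank-$s$ truncated SVD of $A$, chosen symmetric when $A$ is symmetric. We set $\sigma_i=0$ for $i>m$. The sign $\le$ between matrices or vectors is meant entrywise, and logarithms are natural. For $\mathcal S\subseteq\mathcal V$, the matrix $M_{\mathcal S}$ agrees with $M$ on $\mathcal S\times\mathcal S$ and is zero elsewhere. The vector $a_{\mathcal S}$ is defined in the same way.

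A matrix is *$(c,k)$-clustered* if, for some partition of $\mathcal V$ into at most $c$ clusters, it has the form
$$\operatorname{diag}(U_1,\dots,U_c)\,S\,\operatorname{diag}(V_1,\dots,V_c)^{\mathsf T},$$
where each $U_i$ and $V_i$ has at most $k$ orthonormal columns.

An *$(R,k)$-layer* is a symmetric matrix of rank at most $R$ that is block diagonal for some partition of $\mathcal V$, with all blocks of rank at most $k$. After its zero blocks are merged, a layer is $(R+1,k)$-clustered with a diagonal core. It occupies $O(mk)$ numbers.

**2.2 Matrix inequalities.** A *kernel* is a matrix $\kappa_{xy}=\langle u_x,v_y\rangle$ with $\|u_x\|,\|v_y\|\le1$. Let $[a,\kappa,b]$ denote the matrix with entries $a_x\kappa_{xy}b_y$. It has two factors, with rows $a_xu_x$ and $b_yv_y$, so
$$\|[a,\kappa,b]\|_*\le\|a\|\,\|b\|. \tag{2.1}$$
Conversely, every symmetric $Z$ equals $[a,\kappa,a]$ for some $a\ge0$ with $\|a\|^2=\|Z\|_*$. To see this, diagonalize $Z=Q\Lambda Q^{\mathsf T}$ and normalize the rows of $Q|\Lambda|^{1/2}$ and $Q|\Lambda|^{1/2}\operatorname{sign}(\Lambda)$.

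We use von Neumann's inequality $\langle X,Y\rangle\le\sum_i\sigma_i(X)\sigma_i(Y)$ and the following three results.

THEOREM 2.1. ([2]) *For $p\ge2$,*
$$\tfrac12\big(\|X+Y\|_{S_p}^2+\|X-Y\|_{S_p}^2\big)\le\|X\|_{S_p}^2+(p-1)\|Y\|_{S_p}^2 .$$

It follows that $t\mapsto\|X+tY\|_{S_p}^2-(p-1)t^2\|Y\|_{S_p}^2$ is concave, and so lies below its tangent at $0$. If $Z$ is the gradient of $\|\cdot\|_{S_p}$ at $X$, with $Z=0$ when $X=0$, this gives
$$\|X+Y\|_{S_p}^2\le\|X\|_{S_p}^2+2\|X\|_{S_p}\langle Z,Y\rangle+(p-1)\|Y\|_{S_p}^2. \tag{2.2}$$

THEOREM 2.2. ([19, THM. 5.1.1]) *Let $z_x$ be independent random vectors in a fixed space of dimension at most $L$, with $\|z_x\|^2\le b$. Then*
$$\mathbb E\Big\|\sum_xz_xz_x^{\mathsf T}\Big\|\le2\Big\|\sum_x\mathbb E\,z_xz_x^{\mathsf T}\Big\|+b\log L .$$

THEOREM 2.3. ([18]) *There is an absolute constant $C_1$ with the following property. If $f:\mathbb R^d\to\mathbb R$ is convex and $b$-Lipschitz, and $z$ is uniform on $\{\pm1\}^d$, then $\|f(z)-\mathbb Ef(z)\|_{L^q}\le C_1b\sqrt q$ for all $q\ge1$.*

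## 3 Contributions

Throughout this section $\varepsilon,\delta\in(0,1/2]$ and $1\le r\le m$. With $C=10^5$, set
$$\eta=\varepsilon^{C\delta^{-1}\log(1/\delta)},\qquad R=r/\eta^2,\qquad k=\lceil R^\delta\rceil,\qquad\lambda=\varepsilon/100,\qquad\gamma_0=\eta^{1/12}.$$
Our standing assumption is
$$A=A^{\mathsf T}\ge0,\qquad\|A\|=1,\qquad\sigma_{r+1}(A)\le\eta. \tag{3.1}$$
Since $\lambda\ge\varepsilon^8$ and $\log(4/\delta)\le3\log(1/\delta)$, we have
$$\delta\log(1/\eta)\ge4000\log(4/\delta)\log(1/\lambda),\qquad\text{and hence}\qquad\eta\le\eta^\delta\le\lambda^{8000}. \tag{3.2}$$
All numerical comparisons below follow from (3.2) and $\lambda\le1/200$. A *subgraph* is a symmetric matrix $M$ with $0\le M\le A$.

The construction has three steps. We first show that every subgraph of appreciable norm contains a cluster that keeps some of this norm and has fewer than $k$ significant singular values. We then use such clusters to build a layer that correlates with a given test matrix. Finally we average layers.

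**3.1 Finding one cluster of low numerical rank.** The first lemma says that vectors which are correlated along the edges of a subgraph cannot be too close to orthogonal on independent pairs of vertices.

LEMMA 3.1. *Let $M$ be a subgraph with $\|M\|\le\gamma$, where $\gamma>0$. Let $\kappa$ be a kernel, and let $a,b\ge0$ have norm at most one. If $\langle M,[a,\kappa,b]\rangle\ge\mu\gamma$ with $\mu\ge0$, then for every even $j\ge2$,*
$$\gamma\mu^j\le\eta+\Big(r\sum_{x,y}a_x^2b_y^2\kappa_{xy}^{2j}\Big)^{1/2}.$$

*Proof.* Let $W_{xy}=a_xb_y\kappa_{xy}^j\ge0$. The weights $M_{xy}a_xb_y/\gamma$ are nonnegative and sum to at most one. Jensen's inequality gives $\gamma\mu^j\le\langle M,W\rangle\le\langle A,W\rangle$. Since $\kappa_{xy}^j=\langle u_x^{\otimes j},v_y^{\otimes j}\rangle$ is a kernel, (2.1) gives $\|W\|_*\le1$. Therefore
$$\langle A,W\rangle=\langle A-A_r,W\rangle+\langle A_r,W\rangle\le\eta+\sqrt r\,\|W\|_F.\qquad\square$$

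Next we construct a starting vector for a random walk. Its norm is controlled by $r$, whereas starting at a single vertex would introduce a dependence on $m$.

LEMMA 3.2. *Let $\gamma\ge\gamma_0$, and let $M$ be a subgraph with $\|M\|\le\gamma$ and $\sigma_k(M)\ge\lambda\gamma$. Let $\psi\ge0$ be a unit vector. Then there is a vector $\phi\ge0$, vanishing on the zero rows of $M$, such that*
$$\langle\phi,\psi\rangle\le1,\qquad\|\phi\|\le R^{1/2},\qquad\|(M/\gamma)^s\phi\|\ge\lambda^sR^{\delta/4}\quad(s=0,1,2,\dots).$$

*Proof.* Let the columns of $F$ be orthonormal eigenvectors for the $k$ eigenvalues of $M$ of largest modulus. Let $\Sigma$ be the diagonal matrix of the signs of these eigenvalues, and let $F_x\in\mathbb R^k$ be row $x$ of $F$. Put $b_x=\|F_x\|/\sqrt k$, $u_x=F_x/\|F_x\|$ and $v_x=\Sigma u_x$, with $u_x=0$ if $F_x=0$. Then $\|b\|=1$ and $[b,\kappa,b]=F\Sigma F^{\mathsf T}/k$, so $\langle M,[b,\kappa,b]\rangle\ge\lambda\gamma$.

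Let $a_x=b_x$ if $b_x\ge\lambda\psi_x/2$, and $a_x=0$ otherwise. Then $\|b-a\|\le\lambda/2$, and (2.1) gives $\langle M,[a,\kappa,b]\rangle\ge\lambda\gamma/2$.

Choose an even $j\in[4/\delta,5/\delta]$. By (3.2), $\gamma(\lambda/2)^j\ge\eta^{1/12}\lambda^{10/\delta}\ge2\eta$. Lemma 3.1 now gives $\sum_{x,y}a_x^2b_y^2\kappa_{xy}^{2j}\ge1/R$. Fix $y$ with $\sum_xa_x^2\kappa_{xy}^{2j}\ge1/R$, and put $\theta=(2R)^{-1/(2j)}$. The terms with $|\kappa_{xy}|<\theta$ contribute at most $1/(2R)$. Hence, for one choice of sign, the set
$$\mathcal X=\{x:\ a_x>0,\ \pm\kappa_{xy}\ge\theta\}$$
satisfies $\alpha:=\|a_{\mathcal X}\|^2\ge1/(4R)$.

Define $\phi=\lambda a_{\mathcal X}/(2\alpha)$. On $\mathcal X$ we have $\psi_x\le2a_x/\lambda$, so $\langle\phi,\psi\rangle\le1$. Also $\|\phi\|^2=\lambda^2/(4\alpha)\le R$. Since $(Fv_y)_x=\sqrt k\,a_x\kappa_{xy}$ on $\mathcal X$,
$$\|F^{\mathsf T}\phi\|\ge|\langle\phi,Fv_y\rangle|\ge\tfrac\lambda2\sqrt k\,\theta\ge\tfrac\lambda4R^{3\delta/8}\ge R^{\delta/4}.$$
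Finally, $\|(M/\gamma)^s\phi\|\ge\lambda^s\|F^{\mathsf T}\phi\|$. $\square$

LEMMA 3.3. (LOCALIZATION) *For every subgraph $M$ with $\|M\|\ge\lambda$ there is a set $\mathcal S$ with*
$$\|M_{\mathcal S}\|\ge\gamma_0\qquad\text{and}\qquad\sigma_k(M_{\mathcal S})\le2\lambda\|M_{\mathcal S}\|.$$

*Proof.* Let $\ell_x$ be the squared norm of row $x$ of $A_r$, and let $\ell(\mathcal S)=\sum_{x\in\mathcal S}\ell_x$. Then $1\le\ell(\mathcal V)\le r$, and
$$\|M_{\mathcal S}\|\le\|A_{\mathcal S}\|\le\eta+\ell(\mathcal S)^{1/2}. \tag{3.3}$$
Define $\xi$ by $R^{-\xi}=\eta^{1/24}$, so that $0<\xi\le1/48$. Call $\mathcal S$ *good* if
$$\ell(\mathcal S)\ge\eta^2\qquad\text{and}\qquad\|M_{\mathcal S}\|\ge\lambda\,(\ell(\mathcal S)/r)^\xi .$$
The set $\mathcal V$ is good, and every good set has $\|M_{\mathcal S}\|\ge\lambda R^{-\xi}\ge2\gamma_0$. Given a good $\mathcal S$, we will find either a set as required or a good proper subset of $\mathcal S$. This proves the lemma.

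*Trimming.* Let $\gamma=\|M_{\mathcal S}\|$, and let $\psi\ge0$ be a unit Perron vector, so $M_{\mathcal S}\psi=\gamma\psi$. Put
$$\mathcal S'=\{x\in\mathcal S:\ \ell_x\le4\ell(\mathcal S)\psi_x^2\}.$$
Then $\|\psi_{\mathcal S\setminus\mathcal S'}\|^2\le1/4$, and
$$\|M_{\mathcal S'}\|\ge\psi_{\mathcal S'}^{\mathsf T}M\psi_{\mathcal S'}\ge\gamma-2\gamma\|\psi_{\mathcal S\setminus\mathcal S'}\|^2\ge\gamma/2 .$$
If $\sigma_k(M_{\mathcal S'})\le\lambda\gamma$, then $\mathcal S'$ is the required set. Assume otherwise.

*Walking.* Apply Lemma 3.2 to $M_{\mathcal S'}$, $\gamma$ and $\psi$. Put $N=M_{\mathcal S'}/\gamma$, $\phi_s=N^s\phi$ and $n_s=\|\phi_s\|$. The vectors $\phi_s$ are nonnegative and supported on $\mathcal S'$. They satisfy $\langle\phi_s,\psi\rangle\le1$, because $N\psi\le\psi$. For $t=\lfloor\delta\log R/(8\log(1/\lambda))\rfloor\ge1$ we have
$$R^{1/2}\ge n_0\ge n_1\ge\dots\ge n_t\ge R^{\delta/8}.$$
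Hence some $s<t$ satisfies
$$\frac{\log n_{s+1}}{\log n_s}\ge(\delta/4)^{1/t}\ge1-\frac{16\log(4/\delta)\log(1/\lambda)}{\delta\log R}\ge1-\frac\xi4,$$
where the last step uses (3.2) and $\log(1/\eta)=24\xi\log R$.

Write $n=n_s$, $g=\phi_s/n_s$ and $h=\phi_{s+1}/n_{s+1}$. Then
$$h^{\mathsf T}Ng=n_{s+1}/n_s\ge n^{-\xi/4},\qquad\langle g,\psi\rangle,\ \langle h,\psi\rangle\le n^{-3/4},\qquad n^\xi\ge\eta^{-\delta/192}\ge16 .$$

*Truncating.* Let $\mathcal S''=\{x\in\mathcal S':g_x+h_x>\psi_x\}$. Then $\|\psi_{\mathcal S''}\|^2\le\langle g+h,\psi\rangle\le2n^{-3/4}$. By the definition of $\mathcal S'$,
$$\ell(\mathcal S'')\le8n^{-3/4}\ell(\mathcal S)\le n^{-1/2}\ell(\mathcal S).$$
Outside $\mathcal S''$ we have $g_x^2\le g_x\psi_x$, so $\|g-g_{\mathcal S''}\|\le n^{-3/8}$. The same holds for $h$. Since $\|N\|\le1$,
$$\|M_{\mathcal S''}\|\ge\gamma\,(n^{-\xi/4}-2n^{-3/8})\ge\gamma n^{-\xi/2}\ge\lambda\,(\ell(\mathcal S'')/r)^\xi .$$
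Moreover $\gamma n^{-\xi/2}\ge\gamma_0R^{-\xi}\ge2\eta$, so (3.3) gives $\ell(\mathcal S'')\ge\eta^2$. Thus $\mathcal S''$ is a good proper subset of $\mathcal S$. $\square$

**3.2 From clusters to layers.** Given a test matrix $Z$, we cluster the subgraph formed by the edges on which $Z$ is large. This choice ties the clustering to the approximation error.

LEMMA 3.4. *Let $Z$ be symmetric, with $\|Z\|_*\le1$ and $\langle A,Z\rangle\ge\varepsilon/4$. Then there is an $(R,k)$-layer $B$ with $\|B\|\le1$ and $\langle B,Z\rangle\ge\eta^{1/2}$.*

*Proof.* Write $Z=[a,\kappa,a]$ with $a\ge0$ and $\|a\|\le1$. Let
$$\mathcal V_0=\{x:\ a_x>0,\ (Aa)_x\le a_x/\lambda\}.$$
Define the subgraph $M$ by keeping the entries $A_{xy}$ with $x,y\in\mathcal V_0$ and $Z_{xy}\ge16\lambda a_xa_y$.

Entries with an index outside $\mathcal V_0$ contribute at most $2\sum_{x\notin\mathcal V_0}a_x(Aa)_x\le2\lambda\|Aa\|^2\le2\lambda$ to $\langle A,Z\rangle$. The other discarded entries contribute at most $16\lambda$. As $\varepsilon/4=25\lambda$,
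$$a^{\mathsf T}Ma\ge\langle M,Z\rangle\ge7\lambda. \tag{3.4}$$

*Extracting a cluster.* Start with $\mathcal U=\mathcal V_0$ and the diagonal matrix $D=0$. While $\|M_{\mathcal U}\|\ge\lambda$, do the following. Lemma 3.3, applied to $M_{\mathcal U}$, gives $\mathcal S\subseteq\mathcal U$ with $\gamma:=\|M_{\mathcal S}\|\ge\gamma_0$ and $\sigma_k(M_{\mathcal S})\le2\lambda\gamma$. Let $\psi\ge0$ be a unit Perron vector of $M_{\mathcal S}$. Put $w_x=\psi_x/a_x$ on $\mathcal S$, and $\Gamma=4/(\lambda\gamma_0)$.

The ordered pairs with $w_y\le w_x/\Gamma$ contribute at most
$$\Gamma^{-1}\sum_{x\in\mathcal S}w_x^2a_x(Ma)_x\le(\lambda\Gamma)^{-1}\le\gamma/4$$
to $\psi^{\mathsf T}M\psi=\gamma$. By symmetry, the pairs with $\Gamma^{-1}<w_x/w_y<\Gamma$ contribute at least $\gamma/2$. Each such pair lies inside at least one of the sets
$$\{x\in\mathcal S:\ \Gamma^l\le w_x<\Gamma^{l+2}\},\qquad l\in\mathbb Z,$$
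and each vertex lies in at most two of them. Hence one of these sets, call it $\mathcal C$, is nonempty and satisfies $\psi_{\mathcal C}^{\mathsf T}M\psi_{\mathcal C}\ge(\gamma/4)\|\psi_{\mathcal C}\|^2$.

Make $\mathcal C$ a cluster, remove it from $\mathcal U$, and set $D_{xx}=w_x/\Gamma^{l+2}\in[\Gamma^{-2},1]$ on $\mathcal C$. Let $Y_{\mathcal C}=(DZD)_{\mathcal C}$ and $\mu_{\mathcal C}=\|(Da)_{\mathcal C}\|^2$. By (2.1), $\|Y_{\mathcal C}\|_*\le\mu_{\mathcal C}$. The vector $(Da)_{\mathcal C}$ is proportional to $\psi_{\mathcal C}$, so the definition of $M$ gives $\langle M,Y_{\mathcal C}\rangle\ge4\lambda\gamma\mu_{\mathcal C}$. Since $\sigma_k(M_{\mathcal C})\le\sigma_k(M_{\mathcal S})$,
$$\langle M,Y_{\mathcal C}\rangle-\sigma_k(M_{\mathcal C})\|Y_{\mathcal C}\|_*\ge2\lambda\gamma_0\mu_{\mathcal C}. \tag{3.5}$$

*Total weight.* When the process stops, let $\mathcal W$ be the union of the clusters. By (3.4), $7\lambda\le\lambda+2\|a_{\mathcal W}\|$. Thus $9\lambda^2\Gamma^{-4}\le\sum_{\mathcal C}\mu_{\mathcal C}\le1$. The right hand sides of (3.5) therefore sum to at least
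$$\tfrac{18}{256}\lambda^7\eta^{5/12}\ge3\eta^{1/2}. \tag{3.6}$$

*Truncating the blocks.* Split the eigendecomposition of each block as $Y_{\mathcal C}=Y'_{\mathcal C}+Y''_{\mathcal C}$, where $Y'_{\mathcal C}$ contains the eigenvalues of modulus at least $1/R$. Let $Y'$ and $Y''$ be the sums over all clusters. Both have nuclear norm at most one, so $\operatorname{rank}Y'\le R$ and $\|Y''\|_F^2\le1/R$.

Factor $Y''$ as in Section 2.2, and apply Lemma 3.1 with $\gamma=1$ and $j=2$. Kernel entries satisfy $\kappa_{xy}^4\le\kappa_{xy}^2$, so
$$\langle M,Y''\rangle\le\big(\eta+\sqrt r\,\|Y''\|_F\big)^{1/2}\le(2\eta)^{1/2}. \tag{3.7}$$

Let $E_{\mathcal C}=\sum\operatorname{sign}(\nu)zz^{\mathsf T}$, summed over the $k$ orthonormal eigenpairs $(\nu,z)$ of $Y'_{\mathcal C}$ with largest $|\nu|>0$, or over all of them if there are fewer. Since $\|M_{\mathcal C}\|\le1$, von Neumann's inequality gives
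$$\langle M,Y'_{\mathcal C}\rangle\le\langle E_{\mathcal C},Y_{\mathcal C}\rangle+\sigma_k(M_{\mathcal C})\|Y_{\mathcal C}\|_* .$$
The matrix $B=D\big(\sum_{\mathcal C}E_{\mathcal C}\big)D$ is an $(R,k)$-layer of norm at most one. Combining the last inequality with (3.5)–(3.7),
$$\langle B,Z\rangle=\sum_{\mathcal C}\langle E_{\mathcal C},Y_{\mathcal C}\rangle\ge3\eta^{1/2}-(2\eta)^{1/2}\ge\eta^{1/2}.\qquad\square$$

**3.3 Error bounds for the entire graph.** Put
$$T=\lceil\eta^{-2}\log(2r)\rceil,\qquad L=(T+1)R,\qquad p=\log L .$$
Since $L\le2r^2\eta^{-4}$, we have
$$2\le p\le8\log(2r)\log(1/\eta). \tag{3.8}$$
Algorithm 1 uses the gradient of the current error as its test matrix. In statements about running time we use exact arithmetic and count an eigendecomposition as a polynomial time operation.

---

**Algorithm 1** Layered clustered approximation.

**Input:** $A$, $r$, $\varepsilon$, $\delta$ satisfying (3.1).

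**Output:** Layers $B_1,\dots,B_T$.

1. Set $X_0=0$. Repeat steps 2–4 for $t=0,\dots,T-1$.
2. Let $Z=\operatorname{sign}(X_t)|X_t|^{p-1}/\|X_t\|_{S_p}^{p-1}$, in the sense of matrix functions. If $X_t=0$, let $Z=0$.
3. If $\langle A,Z/e\rangle\ge\varepsilon/4$, apply Lemma 3.4 to $Z/e$ and set $B_{t+1}=\eta^{-1/2}B$. Otherwise set $B_{t+1}=0$.
4. Set $X_{t+1}=X_t+A_r-B_{t+1}$.

---

THEOREM 3.5. (LAYERED ERROR BOUND) *Let $A$ satisfy (3.1). In time polynomial in $m$ and $1/\eta$, Algorithm 1 computes $T=\lceil\eta^{-2}\log(2r)\rceil$ symmetric matrices $B_\tau$ such that*
$$\Big\|A-\frac1T\sum_{\tau=1}^TB_\tau\Big\|\le\varepsilon .$$
*Each $B_\tau$ has norm at most $\eta^{-1/2}$ and rank at most $r/\eta^2$. It is block diagonal for its own clustering, with blocks of rank at most $k\le2r^\delta/\eta$.*

*Proof.* The matrices $X_t$, $Z$ and $A_r-B_{t+1}$ have rank at most $L$, and $L^{1/p}=e$. The matrix $Z$ is the gradient in (2.2). Its dual Schatten norm is at most one, so Hölder's inequality gives $\|Z\|_*\le e$. Hence Lemma 3.4 applies in step 3.

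When the lemma is used, $\langle B_{t+1},Z/e\rangle\ge1\ge\langle A,Z/e\rangle$. In both cases of step 3 we therefore have
$$\langle A_r-B_{t+1},Z\rangle\le e(\varepsilon/4+\eta)\le0.7\varepsilon,\qquad\|A_r-B_{t+1}\|_{S_p}\le3\eta^{-1/2}.$$
Write $x_t=\|X_t\|_{S_p}$. By (2.2), $x_{t+1}^2\le(x_t+0.7\varepsilon)^2+9p/\eta$. Induction gives $x_t\le0.7\varepsilon t+3\sqrt{pt/\eta}$. Using (3.8), the error is at most
$$\eta+x_T/T\le\eta+0.7\varepsilon+3\sqrt{8\eta\log(1/\eta)}\le\varepsilon .$$
The proofs of Lemmas 3.2–3.4 are constructive. The outer loops in Lemmas 3.3 and 3.4 remove at least one vertex per iteration, so the running time is polynomial. $\square$

Intersecting all $T$ clusterings could produce $r^{\Theta(\log r)}$ clusters. To obtain polynomially many, we let each vertex consult only a bounded number of layers.

THEOREM 3.6. (ERROR BOUND FOR ONE CLUSTERING) *Let $A$ satisfy (3.1). There is a partition into $c\le(2r)^{1/\eta^3}$ clusters, and a matrix $U=\operatorname{diag}(U_1,\dots,U_c)$ with at most $4r^\delta/\eta^3$ orthonormal columns per cluster, such that $\hat A=U(U^{\mathsf T}AU)U^{\mathsf T}$ satisfies*
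$$\|A-\hat A\|\le2\varepsilon,\qquad\|A-\hat A\|_F^2\le\|A-A_s\|_F^2+3s\varepsilon^2\quad(1\le s\le m).$$
*A randomized algorithm finds such a $U$ with probability at least $1/2$, in time polynomial in $m$ and $1/\eta$.*

*Proof.* Take the layers of Theorem 3.5. Let $\bar B$ be their average, and let $b_{\tau,x}$ be row $x$ of $B_\tau$. Call $x$ *heavy* if $\|b_{\tau,x}\|^2>\eta/p$ for some $\tau$. Since $\|B_\tau\|_F^2\le R/\eta$, there are at most $Lp/\eta^2\le L^3$ heavy vertices. Each becomes a singleton cluster.

Let $t=\lceil\eta^{-2}\rceil$. Every other vertex $x$ independently draws $t$ independent uniform indices $\tau_1,\dots,\tau_t\in\{1,\dots,T\}$. Its *label* lists each $\tau_i$ together with the block of $B_{\tau_i}$ that contains $x$. Vertices with equal labels form a cluster. Each of the $t$ entries of a label takes at most $T(R+1)\le L^2$ values. By (3.8),
$$c\le L^{2t}+L^3\le L^{3t}\le(2r)^{1/\eta^3}.$$

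Let $\tilde A$ agree with $\bar B$ on the heavy rows, and let each other row $x$ be $t^{-1}\sum_ib_{\tau_i,x}$. The rows of $\tilde A$ in one cluster span a space of dimension at most $tk\le4r^\delta/\eta^3$.

The rows $z_x$ of $\tilde A-\bar B$ are independent, have mean zero, and lie in a fixed space of dimension at most $L$. They satisfy $\|z_x\|^2\le4\eta/p$, and in the semidefinite order
$$\sum_x\mathbb E\,z_xz_x^{\mathsf T}\preceq\frac1{tT}\sum_\tau B_\tau^2\preceq\eta I .$$
Theorem 2.2 gives $\mathbb E\|\tilde A-\bar B\|^2\le6\eta$. So with probability at least $1/2$, $\|A-\tilde A\|\le\varepsilon+\sqrt{12\eta}\le1.1\varepsilon$.

Let $U_i$ be an orthonormal basis for the column space of block row $i$ of $\tilde A$, and put $P=UU^{\mathsf T}$. Then $(I-P)\tilde A=0$, so $\|(I-P)A\|\le1.1\varepsilon$. The two terms of
$$A-PAP=(I-P)A+PA(I-P)$$
have orthogonal ranges and norm at most $1.1\varepsilon$. This proves the spectral bound.

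For the Frobenius bound, apply Weyl's inequality to the identities
$$A^2=APA+A(I-P)A,\qquad PA^2P=(PAP)^2+PA(I-P)AP .$$
Since $APA$ and $PA^2P$ have the same eigenvalues, $\sigma_i(PAP)^2\ge\sigma_i(A)^2-3\varepsilon^2$. Sum over $i\le s$ and use $\|A-PAP\|_F^2=\|A\|_F^2-\|PAP\|_F^2$. $\square$

**3.4 Comparisons and extensions.** Fix $\varepsilon$ and $\delta$. The approximation of Theorem 3.5 occupies $O(mr^\delta\log(2r))$ numbers and can be applied to a vector in the same time. It improves on a dense SVD of equal accuracy whenever the number of singular values above $\varepsilon$ is large compared with $r^\delta\log(2r)$.

The approximation of Theorem 3.6 occupies $O(mr^\delta)+(2r)^{O(1)}$ numbers. Because of the core, this bound gives a saving only when $m$ exceeds a large power of $r$.

Assumption (3.1) on the singular values always holds for some $r\le m$, but that $r$ need not be small. For the normalized adjacency matrix of an unweighted regular graph of degree below $1/(2\eta^2)$, a comparison of Frobenius norms shows that $r$ is proportional to $m$.

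The spectral bounds extend to directed graphs and to rectangular nonnegative matrices. Apply the theorems to
$$\begin{bmatrix}0&A\\A^{\mathsf T}&0\end{bmatrix}$$
with $2r$ in place of $r$, and take the upper right block. The rows and the columns then receive separate clusterings.

**3.5 Related work.** The clustered format and its block diagonal variant are those of Savas and Dhillon [15]. Their error bounds concern a given partition and contain the norms of all off-diagonal blocks. Si, Hsieh and Dhillon [17] analyze the format for shift-invariant kernels, in terms of the quality of a $k$-means clustering. Beutel, Ahmed and Smola [5] use sums of several co-clusterings with constant blocks.

Guarantees that need no community structure come from regularity lemmas [8, 7]. The closest is due to Oveis Gharan and Trevisan [12]. If the normalized adjacency matrix has $r$ singular values above $\varepsilon/2$, they approximate the graph in the cut norm by $O(r/\varepsilon^2)$ cut matrices. This amounts to $O(r/\varepsilon^2)$ bits per vertex, or $2^{O(r/\varepsilon^2)}$ clusters. We count singular values at a lower constant threshold. In return we obtain the stronger spectral norm, polynomially many clusters and $O(r^\delta)$ numbers per vertex.

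Pascadi [13] proves regularity lemmas in Schatten norms for arbitrary signed matrices. In that generality Theorem 4.1 rules out bounds like ours. Spectral sparsification [4] approximates a normalized adjacency matrix with $O(m/\varepsilon^2)$ nonzeros, but does not produce a low rank matrix.

Arora, Barak and Steurer [1] delete a small fraction of the edges of a graph so that each remaining piece has at most $m^\delta$ eigenvalues close to one. The walk and truncation in Lemma 3.3 follow their method; see also [11]. Here the starting vector of Lemma 3.2 and the weights $\ell_x$ replace $m$ by $r$, and the lemma applies to arbitrary subgraphs and to small singular values. Higher-order Cheeger inequalities [9, 10] also find clusters from eigenvalues. They bound the conductance of sets, and do not approximate the matrix.

Several other ingredients are borrowed. Lemma 3.1 combines the local-to-global correlation argument of Barak, Raghavendra and Steurer [3] with even powers, which Shkredov [16] uses in a similar way for large Fourier coefficients. The averaging in Algorithm 1 is Blackwell's approachability scheme [6] in a Schatten norm. The sampling in Theorem 3.6 is Maurey's empirical method [14], applied to each row separately.

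## 4 Lower bounds

**4.1 Test graphs and setup.** In this section $k$ and $p$ are no longer tied to the values of Section 3. The examples are noisy hypercubes. Let $\mathcal V=\{\pm1\}^n$, let $0<\rho<1$, and set
$$A_{xy}=\prod_{i=1}^n\frac{1+\rho x_iy_i}2 .$$
This matrix is symmetric and nonnegative, with norm one. Its eigenvectors are the monomials $\prod_{i\in I}x_i$, with eigenvalues $\rho^{|I|}$.

Write $n=hd$, split $x$ into $x^1,\dots,x^h\in\{\pm1\}^d$, and define the unit vector
$$u(x)=d^{-h/2}\,x^1\otimes\dots\otimes x^h .$$
Let $W$ have rows $2^{-n/2}u(x)^{\mathsf T}$. Then $\|W\|_F=1$ and $AW=\rho^hW$. For $c,k\ge1$ define
$$\omega(c,k)=\max_{Q_1,\dots,Q_c}\Big(\mathbb E_x\max_i\|Q_iu(x)\|^2\Big)^{1/2},$$
where the $Q_i$ range over orthogonal projectors of rank at most $k$.

If $B$ is $(c,k)$-clustered, the rows of $BW$ in each cluster lie in a subspace of dimension at most $k$. Consequently
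$$\|A-B\|\ge\|\rho^hW-BW\|_F\ge\rho^h\sqrt{1-\omega(c,k)^2}, \tag{4.1}$$
$$\langle W,BW\rangle\le\|BW\|_F\,\omega(c,k)\le\|B\|\,\omega(c,k). \tag{4.2}$$

**4.2 Effect of signs and of the rank per cluster.**

THEOREM 4.1. *There is an absolute constant $\alpha_0>0$ such that the following hold.*

*(a) For every $r$ there is an orthogonal projector of rank $r$ such that every $(c,k)$-clustered matrix within spectral distance $1/2$ of it has $k+\log c\ge\alpha_0r$.*

*(b) Let $0<\varepsilon\le1/4$ and let $j\ge1$ be an integer. For infinitely many $r$ there is a symmetric $A\ge0$ with $\|A\|=1$ and $\sigma_{r+1}(A)\le\varepsilon^{j/2}$, such that every $(c,k)$-clustered matrix within spectral distance $\varepsilon$ of $A$ has $k+\log c\ge\alpha_0r^{1/j}$.*

*Proof.* Take $h=1$. For a projector $Q$ of rank at most $k$, the function $\|Qx\|/\sqrt n$ is convex and $n^{-1/2}$-Lipschitz, with mean at most $\sqrt{k/n}$. Theorem 2.3 with $q=2+\log c$ gives
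$$\omega(c,k)\le c^{1/q}\big(\sqrt{k/n}+C_1\sqrt{q/n}\big)=O\Big(\sqrt{(k+\log c)/n}\Big). \tag{4.3}$$
By (4.1), error at most $\rho/2$ forces $\omega^2\ge3/4$, and hence $k+\log c=\Omega(n)$.

For (b), take $\rho=2\varepsilon$ and $r=(n+1)^j$. There are at most $r$ monomials of degree at most $j$, so $\sigma_{r+1}\le(2\varepsilon)^{j+1}\le\varepsilon^{j/2}$.

For (a), take $n=r$ and replace $A$ by the projector onto the monomials of degree one. It satisfies $AW=W$, so (4.1) holds with $\rho=1$. $\square$

Part (a) shows that Theorem 3.6 fails for signed matrices, even of exact rank $r$. By (4.2) and (4.3), Theorem 3.5 fails for the same projectors.

Part (b) shows that bounded rank per cluster can require $\exp(r^{\Omega(1)})$ clusters, however small the fixed threshold $\eta$ is. Now apply it with error $2\varepsilon\le1/4$ and $j=\lceil1/\delta\rceil-1$. It shows that the hypothesis $\sigma_{r+1}\le\varepsilon^{1/(8\delta)}$ does not suffice for $r^{O(1)}$ clusters of rank $O(r^\delta)$. The exponent of $\varepsilon$ in Theorem 3.6 is thus optimal up to a factor $O(\log(1/\delta))$.

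**4.3 Optimality of the threshold for layers.** For Theorem 3.5 the logarithm is necessary as well. The proof uses many tensor factors.

LEMMA 4.2. *There is an absolute constant $\beta\in(0,1]$ such that, if $\beta d\ge2$, $k\le d^{h/2}$ and $\log c\le\beta n/16$, then $\omega(c,k)\le e^{-h/16}$.*

*Proof.* Choose $\beta\le1/2$ with $1+C_1\sqrt{e\beta}\le e^{1/8}$. Put $q=\beta d$ and $p=\log d\ge1$. For a positive semidefinite $X$ on $(\mathbb R^d)^{\otimes h}$, define $\nu_h(X)=(d^{-h}\operatorname{tr}X^p)^{1/(2p)}$. We claim that
$$\big\|(u(x)^{\mathsf T}Xu(x))^{1/2}\big\|_{L^q}\le e^{h/8}\nu_h(X). \tag{4.4}$$
This is trivial for $h=0$. For $h\ge1$ and $z\in\mathbb R^d$, let $E_z=d^{-1/2}z\otimes I$ and
$$f(z)=\nu_{h-1}(E_z^{\mathsf T}XE_z)=d^{-(h-1)/(2p)}\|X^{1/2}E_z\|_{S_{2p}} .$$
The function $f$ is a seminorm. Since $d^{1/(2p)}=\sqrt e$, its Lipschitz constant is at most $\sqrt{e/d}\,\nu_h(X)$.

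When $z$ is a sign vector, $E_z$ is an isometry. Jensen's inequality, applied in an eigenbasis of $E_z^{\mathsf T}XE_z$, gives
$$\operatorname{tr}(E_z^{\mathsf T}XE_z)^p\le\operatorname{tr}E_z^{\mathsf T}X^pE_z .$$
Since $\mathbb E\,E_zE_z^{\mathsf T}=I/d$, it follows that $\mathbb Ef^{2p}\le\nu_h(X)^{2p}$, and so $\mathbb Ef\le\nu_h(X)$. Theorem 2.3 now yields $\|f\|_{L^q}\le e^{1/8}\nu_h(X)$. Conditioning on $x^1=z$ and applying the induction hypothesis to $E_z^{\mathsf T}XE_z$ proves (4.4).

A projector $Q$ of rank at most $d^{h/2}$ has $\nu_h(Q)\le e^{-h/4}$. By (4.4), the $L^q$ norm of $\|Qu(x)\|$ is at most $e^{-h/8}$. Hence $\omega(c,k)\le c^{1/q}e^{-h/8}\le e^{-h/16}$. $\square$

THEOREM 4.3. *There is an absolute constant $\alpha_1>0$ with the following property. Let $0<\varepsilon\le1/4$ and $0<\delta\le\alpha_1$. For infinitely many $r$ there is a symmetric $A\ge0$ with $\|A\|=1$ and*
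$$\sigma_{r+1}(A)\le\varepsilon^{\alpha_1\delta^{-1}\log(1/\delta)},$$
*such that $\|A-\hat A\|>\varepsilon$ whenever $\hat A$ is an average of any number of $(r^2,r^{2\delta})$-clustered matrices of norm at most $\log r$.*

*Proof.* Let $d=\lceil\delta^{-1}\log(1/\delta)\rceil$. If $\alpha_1$ is small, then $\beta d\ge2$ and $\delta d\le2\log d$. Let $h$ be large, and set $\rho=(2\varepsilon)^{1/h}$ and $r=\lfloor e^{\beta n/32}\rfloor$.

There is an absolute $b>0$ such that at most $e^{\beta n/32}$ subsets of $\{1,\dots,n\}$ have size at most $bn$. Thus
$$\sigma_{r+1}(A)\le\rho^{bn}=(2\varepsilon)^{bd}\le\varepsilon^{bd/2},$$
which is the stated bound if $\alpha_1\le b/2$.

We have $\log r^2\le\beta n/16$ and $r^{2\delta}\le e^{\delta dh/16}\le d^{h/2}$. By (4.2) and Lemma 4.2,
$$\|A-\hat A\|\ge\langle W,(A-\hat A)W\rangle\ge2\varepsilon-e^{-h/16}\log r .$$
Since $\log r\le hd$ and $d$ is fixed, this exceeds $\varepsilon$ for all large $h$. $\square$

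For fixed $\varepsilon,\delta$ and large $r$, the layers of Theorem 3.5 belong to the class in Theorem 4.3. This remains true if their bounds on rank and norm are multiplied by arbitrary constants. So the exponent $\delta^{-1}\log(1/\delta)$ in Theorem 3.5 is optimal up to an absolute factor.

## 5 Summary and future work

We have shown that clustered approximation needs no assumption on community structure. If a nonnegative matrix has a rank-$r$ approximation with sufficiently small constant relative error in the spectral norm, then suitable clusterings reach error $\varepsilon$ with about $r^\delta$ numbers per vertex. They can be found in polynomial time. For averages of block diagonal layers of bounded norm, and small $\varepsilon$ and $\delta$, the accuracy required of the SVD is $\varepsilon^{\Theta(\delta^{-1}\log(1/\delta))}$.

Three questions remain. For a single clustering with polynomially many clusters, our upper and lower bounds on the exponent differ by a factor of order $\log(1/\delta)$. We do not know whether the number of layers can be made independent of $r$. It would also be useful to test whether the rule behind Lemma 3.4, which repeatedly clusters the edges aligned with the current residual, works well with a fast partitioning heuristic.
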